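# Sampling Graphlets of Multi-layer Networks with Separate Budgets: The Exchange Rate Between Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted multi-layer networks of Jiao, Xue, Chen and Xu, a blue layer can be crawled, while the other layers can be explored only within $h$ hops of nodes visited on it. We ask how far queries on one layer can replace queries on another. For bounded-degree networks with a rapidly mixing blue layer, we determine the minimax error of every graphlet count and concentration up to constant factors. The result covers any graphlet size, number of layers and depth $h$, with a separate budget for each layer. The lower bound holds for all adaptive crawlers. On two layers with $n$ nodes, $B$ blue queries and $R\le B$ red queries, every $k$-node concentration has error of order $\min\{1,(R(B/n)^b)^{-1/2}\}$. Here $b=k-2$ for one hop, and $b=\lfloor k/2\rfloor-1$ for two or more hops. Thus a second red hop at least halves the exponent, and further hops gain nothing. For individual counts, the exchange rate between layers can jump as the budgets change.

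## I. Introduction

People hold accounts on several platforms, and the resulting networks form the layers of a multi-layer network. Its graphlets, the small connected induced subgraphs, record how ties on different layers combine. Their frequencies must usually be estimated through query interfaces, whose rules and prices differ between layers.

Jiao *et al.* [1] introduced a model of this situation. A *blue* layer supports a random walk, and a *red* layer can be entered only from nodes visited on the blue layer. They estimated the concentrations of the fourteen 3-node graphlets that contain a blue edge. They also let the walker sample one more red node, and observed that moving budget between layers improves some estimates and degrades others.

This suggests a question: **when can cheap queries on one layer replace expensive queries on another, and at what rate?**

A blue query reveals no red edge, but it grants permission for a red query. Suppose that $B$ of the $n$ nodes have been visited. A neighbor returned by a red query has been visited with probability about $B/n$, and can then be queried in turn. So $R$ red queries can examine about $RB/n$ adjacent pairs, against $R^2/n$ if they are placed blindly. We determine the full extent of this effect.

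**Challenges.** The first challenge is the variety of strategies. A crawler can extend one partial copy of a graphlet, or grow several and wait for them to meet. It can also use one layer to select the candidates worth checking on another.

The second challenge is the lower bound. Adaptivity gains polynomial factors here, so a crawler cannot be replaced by a random sample of nodes. Moreover, a crawler might infer a count from other counts without ever observing a copy.

### A. Related work

**Random Walk Sampling.** Graphlet estimators for one crawlable layer appear in [2], [3]. The extension in [1] comes with an upper bound on the number of steps. Laishram *et al.* [4] consider layers with different query costs and use bandits to sample community structure.

**Sampling with One Budget.** Klusowski and Wu [5] sample nodes independently with probability $p$ and observe their neighborhoods. For bounded degree, their variance for an induced $k$-node count scales as $p^{-(k-1)}$. They prove this optimal for cliques and for $k\le4$. In bounded-degree digraphs with out-neighbor queries, testing for a subgraph with $s$ source components takes $\Theta(n^{1-1/s})$ queries, by Hellweg and Sohler [6] and Peng and Wang [7]. Local frequencies in that model are estimated in [8], and with quantum queries in [9]. These are the closest results to ours, and our rates have the same birthday form when all budgets are equal. Each has a single budget, so none addresses an exchange between layers.

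**Techniques.** Our estimator applies Horvitz–Thompson weights [10] to join plans like those used for subgraph queries [11]. Staged lists of partial copies also appear in [9]. Hiding information in the parity of a gadget is familiar from streaming lower bounds [12], [13]. That a linear combination of pattern counts is as hard as its hardest term was shown for exact counting by Curticapean *et al.* [14].

### B. Our Contributions

**Optimal Error for Separate Budgets.** We associate a finite set of sampling plans with each pattern. The best plans determine the minimax error of every graphlet count and concentration (Theorem 1). The main step shows that no adaptive crawler assembles partial copies faster than the plans do.

**Exchange Rate on Two Layers.** For one hop, we reduce the choice of plan to a maximum over vertex covers (Theorem 2). Each connected component of the cover costs a factor $R/n$, and each further blue component in it costs a factor $B/n$.

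**Value of One More Hop.** For concentrations, the extra red hop proposed in [1] is as good as unlimited walking on the red layer (Theorem 3).

Section II defines the model. Section III gives the algorithm and the main theorem, and Section IV treats two layers. Section V evaluates the rates on examples, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Formulation

### A. Network Model

A network $G=(V;E_0,\dots,E_L)$ consists of $L+1\ge 2$ simple graphs on the same $n$ nodes. Layer $0$ is **blue**, and the others are *restricted*. If $L=1$, the restricted layer is **red**. Edges in different layers are distinct even when they have the same ends.

Let $\mathcal G_n$ be the class of networks in which every layer has maximum degree at most $\Delta$, and the second smallest eigenvalue of the blue Laplacian is at least $\gamma>0$.

### B. Multi-layer Graphlets

Fix $k\ge2$. A *pattern* is a network with between $2$ and $k$ nodes whose layers have a connected union. An *embedding* of $F$ in $G$ is an injection that sends each edge to an edge of the same layer. Write $\operatorname{inj}(F,G)$ for the number of embeddings and $e(F)$ for the number of edges of $F$.

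A *graphlet statistic* is a linear combination
$$f(G)=\lambda_0\,n+\sum_F\lambda_F\operatorname{inj}(F,G)$$
over nonisomorphic patterns. Its *support* is $\operatorname{supp}f=\{F:\lambda_F\ne0\}$.

For a $k$-node pattern $H$, let $|C_H|$ be the number of node sets that induce $H$. By inclusion–exclusion over the patterns $F\supseteq H$ on the same nodes,
$$|C_H|=\frac1{|\operatorname{Aut}H|}\sum_{F\supseteq H}(-1)^{e(F)-e(H)}\operatorname{inj}(F,G).\tag{1}$$
The *concentration* of the graphlet $H$ is $d_H=|C_H|/|C|$, where $|C|=\sum_H|C_H|$.

We estimate a ratio $f/g$ of statistics. The pair $(f,g)$ is *admissible* if the two coefficient vectors are linearly independent and $g\gtrsim n$ on $\mathcal G_n$. Taking $g=n$ gives counts per node. Concentrations are also admissible. Indeed, every node lies in a blue-connected $k$-set, so $|C|\ge n/k$, and evaluating on $H$ and on another graphlet shows independence.

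Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $k,L,\Delta,\gamma,f,g$.

### C. Multi-layer Graphlet Sampling

A *crawler* is a randomized adaptive algorithm that knows $n$, $\Delta$, $\gamma$ and one start node. A layer-$j$ query at $x$ returns the identifiers of the layer-$j$ neighbors of $x$, and nothing else. Fix a depth $h\in\{1,2,\dots,\infty\}$.

**Blue Queries:** A blue query is permitted at the start node and at any node returned by an earlier blue query. The queried node becomes *visited*.

**Restricted Queries:** For $j\ge1$, a layer-$j$ query is permitted at $x$ if a path of at most $h-1$ previously returned layer-$j$ edges joins $x$ to a visited node.

Depth $1$ corresponds to the algorithms RWNbN and RWEbE of [1], and depth $2$ to RWOMRN and RWMix.

The crawler may make $B\ge1$ blue queries and $R_j\ge1$ queries on layer $j$. The *minimax error* $\varepsilon(f/g)$ is the infimum of all $\varepsilon$ for which some crawler outputs $f(G)/g(G)$ to within $\varepsilon$, with probability at least $2/3$, for every $G\in\mathcal G_n$ and every start node.

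**Table I. Notations**

| Symbol | Meaning |
|---|---|
| $\beta=B/n$, $\rho_j=R_j/n$ | relative budgets; we write $R,\rho$ when $L=1$ |
| $h$ | depth allowed on restricted layers |
| $y(T)$ | yield of a plan $T$ |
| $p(F)$ | largest yield of a complete plan for $F$ |
| $D=\Delta^{k-1}$ | bound on the embeddings of a pattern with the image of one node fixed |

## III. Design of Sampling Algorithms

### A. Sampling Plans

The *pieces* of a pattern $F$ are the connected components of its blue layer. A node with no blue edge is *lone*, and is a piece by itself.

A *plan* $T$ describes how to assemble part of $F$. It has a node set $V(T)\subseteq V(F)$, a set $U(T)\subseteq V(T)$ of *opened* nodes, a set of queries $(v,j)$ with $j\ge1$, and a *yield* $y(T)$. Its *exposed graph* $F_T$ has node set $V(T)$. It contains the blue edges of $F$ inside $U(T)$ and, for each query $(v,j)$, all layer-$j$ edges of $F$ at $v$. Plans are built by two rules.

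**Leaf.** Each piece $K$ is a plan with $V(T)=U(T)=K$, no queries, and yield $\beta$.

**Join.** Let $T_0,\dots,T_s$ be plans with disjoint node sets, where $s\ge0$. Let $v\in V(T_0)$, let $(v,j)$ be a query not yet in $T_0$, and let $\Gamma$ be the set of layer-$j$ neighbors of $v$ in $F$. Suppose that:

- (a) a path of at most $h-1$ layer-$j$ edges of $F_{T_0}$ joins $v$ to $U(T_0)$;
- (b) each of $T_1,\dots,T_s$ meets $\Gamma$;
- (c) every node of $\Gamma$ outside $T_0,\dots,T_s$ is lone.

The joined plan $T$ takes the unions of the node sets, opened nodes and queries. It also adds $\Gamma$ to the nodes and $(v,j)$ to the queries. Its yield is
$$y(T)=\min\{y(T_0),\rho_j\}\prod_{i=1}^s y(T_i).\tag{2}$$

Informally, $y(T)$ is the fraction of copies of $F_T$ that the plan finds. The minimum in (2) appears because at most $R_j$ candidates can be queried.

A plan is thus a tree with at most $k$ leaves and $kL$ joins, so the number of plans is bounded. Every exposed graph is connected, and every yield is at most $\beta$. The *thinning probability* of a join is $q=\min\{1,\rho_j/y(T_0)\}$. A plan with $u$ leaves satisfies
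$$y(T)=\beta^u\prod_{\text{joins }z}q_z.\tag{3}$$

A plan is *complete* if $F_T=F$. Define
$$p(F)=\max\{y(T):T\text{ is a complete plan for }F\}.$$

We will build plans as follows. Open a collection of pieces that covers all nodes that are not lone, and start with their leaves. Then make a sequence of queries, letting each one join the current plan containing $v$ with all other current plans that meet $\Gamma$. Conditions (b) and (c) hold automatically. Opening every piece and making every query gives a complete plan, so $p(F)$ is well defined.

**Example 1.** Let $F$ be a red 4-cycle, with $h=1$ and $\rho\le\beta$. Opening three consecutive nodes and querying them in order has yield $\rho\beta^2$. Opening and querying two opposite nodes has yield $\rho^2$. Either can be larger.

### B. Planned Random Walk

We use the blue walk that moves to each neighbor with probability $1/(2\Delta)$ and otherwise stays put. Its stationary distribution is uniform. Each leaf or join $z$ has an *anchor* $v_z$: any fixed node of the piece for a leaf, and the queried node for a join.

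> **Algorithm 1: Planned Random Walk**
>
> **Require:** a pattern $F$, a complete plan $T$, a walk length $\ell$.
>
> 1. For each leaf $z$, run a fresh walk for $\lceil(3\Delta/\gamma)\ln n\rceil$ burn-in steps and then $\ell$ recorded steps. Let $W_z(x)$ be $n/\ell$ times the number of recorded steps at $x$. Visit all nodes within blue distance $k-1$ of a recorded node. List all embeddings $\varphi$ of the leaf's exposed graph with $W_z(\varphi(v_z))>0$.
> 2. Process the joins from the leaves upward. For a join $z$ of $T_0,\dots,T_s$ with query $(v,j)$:
>    - Let the $W_z(x)$ be independent, equal to $1/q_z$ with probability $q_z$ and to $0$ otherwise. Draw each when first needed.
>    - For each listed embedding $\varphi_0$ of $F_{T_0}$ with $W_z(\varphi_0(v))>0$, query layer $j$ at $\varphi_0(v)$.
>    - List all embeddings of the new exposed graph that extend such a $\varphi_0$ and restrict to listed embeddings of $F_{T_1},\dots,F_{T_s}$.
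> 3. Return $\hat I=\sum_\varphi\prod_zW_z(\varphi(v_z))$, summed over the final list.

Condition (a) makes each query permitted. All edges newly exposed by a join are layer-$j$ edges at $v$, so the new list can be computed from the answers.

#### 1) Unbiased Estimator

**Lemma 1.** *Let $1\le\ell\le B\le n$, and suppose that each walk is stationary after its burn-in. Then*
$$\mathbb E\hat I=\operatorname{inj}(F,G),\qquad \operatorname{Var}\hat I\le D\Big(\frac{(1+4\Delta/\gamma)B}{\ell}\Big)^{k}\,\frac{\operatorname{inj}(F,G)}{y(T)}.$$
*For $j\ge1$, the expected number of layer-$j$ queries is at most $kD(\ell/B)R_j$.*

#### 2) Error Bound

To estimate $f/g$, we run Algorithm 1 with a best plan for each pattern in the two supports. Up to a constant factor, no crawler does better.

**Theorem 1.** *Let $(f,g)$ be admissible, and put*
$$p_*=\min\{p(F):F\in\operatorname{supp}f\cup\operatorname{supp}g\}.$$
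*There are constants $\xi_0,\xi_1>0$ such that the following hold for all large $n$, all $h$ and all $R_1,\dots,R_L$.*

*(i) If $\xi_0\ln n\le B\le n$, then $\varepsilon(f/g)\lesssim\min\{1,(np_*)^{-1/2}\}$.*

*(ii) If $\Delta\ge2k+2$, $\gamma\le1/(2k^3)$ and $B\le\xi_1n$, then $\varepsilon(f/g)\gtrsim\min\{1,(np_*)^{-1/2}\}$.*

Appendix A proves Lemma 1 and part (i), and Appendix B proves part (ii). The conditions on $\Delta$ and $\gamma$ ensure that $\mathcal G_n$ contains our hard networks. We call $np_*$ the *effective sample size*.

## IV. Sampling Budget Adjustment

In Sections IV and V we assume the hypotheses of both parts of Theorem 1. Unless stated otherwise, $L=1$ and $R\le B$. The second assumption loses nothing, since raising $R$ above $B$ changes no yield. The proofs are in Appendix C.

### A. Trading Blue Queries for Red Queries

A pattern with no red edge has $p(F)=\beta$. The other patterns are covered by the following formula.

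**Theorem 2.** *Let $h=1$, and let $F$ have $c$ pieces and at least one red edge. Then*
$$p(F)=\max_I\ \rho^{\,a(I)}\beta^{\,c-|I|-a(I)},$$
*where $I$ ranges over the independent sets of lone nodes, including the empty set, and $a(I)$ is the number of connected components of $F-I$.*

Where a term $\rho^a\beta^b$ attains the maximum, multiplying $B$ by $x$ allows $R$ to be divided by $x^{b/a}$. The exchange rate is therefore $b/a$.

For an all-red pattern, the complement of $I$ is a vertex cover. A minimum vertex cover is optimal when $R=B$, and a minimum *connected* vertex cover is optimal when $\rho\le\beta^{k-2}$.

The rate can change many times. Join a blue edge by red edges to lone nodes $v_1,\dots,v_r$, and join each $v_i$ by red edges to $i$ further disjoint blue edges. Then
$$p(F)=\rho\beta^{c-1}\prod_{i=1}^r\max\{1,\rho^i/\beta^{i+1}\},$$
which has $r+1$ regimes.

### B. Sampling More Red Hops

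**Theorem 3.** *For every graphlet $H$ on $k\ge3$ nodes,*
$$\varepsilon(d_H)\asymp\min\Big\{1,\ \frac1{\sqrt R}\Big(\frac nB\Big)^{b/2}\Big\},\qquad b=\begin{cases}k-2,&h=1,\\ \lfloor k/2\rfloor-1,&2\le h\le\infty.\end{cases}$$

The rate is the same for all $H$ because the normalizer $|C|$ always involves a hardest pattern. For one hop this is the red clique. For two or more hops it is a path of alternating colors, whose blue edges must each be reached on the blue layer. This explains why deeper red exploration does not help.

With equal budgets and $k\ge4$, a small constant error costs $\Theta(n^{1-1/(k-1)})$ queries at depth one, and $\Theta(n^{1-1/\lfloor k/2\rfloor})$ at every greater depth.

## V. Analytical Evaluation

We now evaluate the rates to answer three questions.

- Q1: Do extra blue queries help with the fourteen graphlets of [1]?
- Q2: Does interpolating between two sufficient budgets give a sufficient budget?
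- Q3: Does a third layer change the form of the answer?

**Corollary 1.** *Let $h=1$, and let the graphlet $H$ have $c$ pieces. For the count per node $|C_H|/n$:*

1. *If $H$ has no lone node, then $p_*=\rho\beta^{c-1}$.*
2. *If some lone node is not a cut node, then $p_*=\rho\beta^{c-2}$.*
3. *If $H$ has exactly one lone node, whose deletion leaves $a\ge2$ components, then $p_*=\max\{\rho\beta^{c-1},\rho^a\beta^{c-1-a}\}$.*

*These cases include every graphlet with at most five nodes.*

**Table II. Effective sample sizes for counts per node, $h=1$**

| Induced graphlet | $np_*$ |
|---|---|
| three nodes, with a blue edge | $R$ |
| all red, $k$ nodes | $R(B/n)^{k-2}$ |
| path colored blue, red, blue | $RB/n$ |
| path colored blue, red, red, blue | $\max\{R^2/n,\ RB^2/n^2\}$ |

**Q1.** Normalize by the fourteen graphlets, as in [1]. Every pattern involved then has three nodes and a blue edge, so $p_*=\rho$ and the error is of order $R^{-1/2}$. The square-root rate of [1] is therefore optimal, and extra blue queries do not improve its order. This independence of $n$ ends at four nodes. The third row of Table II holds at every depth, because every complete plan for that path has two leaves and a join.

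**Q2.** Not on the logarithmic scale. In the last row, the budgets $(B,R)=(n^{0.55},n^{0.55})$ and $(n^{0.95},n^{0.2})$ both give error of order $n^{-0.05}$. Their geometric mean $(n^{0.75},n^{0.375})$ gives error bounded away from zero. Extra blue queries gain nothing until $B$ reaches $\sqrt{nR}$. Beyond that point, doubling $B$ is worth quadrupling $R$.

**Q3.** It does. Take two disjoint blue edges joined by a green edge, and add a red edge parallel to one blue edge. Suppose both restricted budgets are at most $B$. Every complete plan has yield at most $\rho_{\rm red}$ and at most $\rho_{\rm green}\beta$. Querying green first attains the smaller bound, so
$$np(F)=\min\{R_{\rm green}B/n,\ R_{\rm red}\}.$$
Unlike the formula in Theorem 2, this is not a maximum of monomials. The blue and green layers select the candidates on which red queries are spent.

## VI. Conclusion

We determined the minimax error of graphlet estimation in restricted multi-layer networks with a separate budget on each layer. Random walks followed by thinned joins are optimal among all adaptive crawlers. On two layers, this gives an explicit exchange rate and shows that concentrations benefit from exactly one extra red hop.

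The bounds concern worst-case additive error and assume that every node belongs to the blue layer. They are sharp in $n$ and the budgets. We have not determined the optimal dependence on $\Delta$, $\gamma$ or $k$.

## References

[1] S. Jiao, Z. Xue, X. Chen, and Y. Xu, "Sampling graphlets of multi-layer networks: A restricted random walk approach," arXiv:2001.07136, 2020.

[2] P. Wang, J. Lui, B. Ribeiro, D. Towsley, J. Zhao, and X. Guan, "Efficiently estimating motif statistics of large networks," *ACM TKDD*, vol. 9, no. 2, 2014.

[3] X. Chen, Y. Li, P. Wang, and J. Lui, "A general framework for estimating graphlet statistics via random walk," *PVLDB*, vol. 10, no. 3, 2016.

[4] R. Laishram, J. D. Wendt, and S. Soundarajan, "Crawling the community structure of multiplex networks," in *AAAI*, 2019.

[5] J. M. Klusowski and Y. Wu, "Counting motifs with graph sampling," in *COLT*, 2018.

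[6] F. Hellweg and C. Sohler, "Property testing in sparse directed graphs: Strong connectivity and subgraph-freeness," in *ESA*, 2012.

[7] P. Peng and Y. Wang, "An optimal separation between two property testing models for bounded degree directed graphs," in *ICALP*, 2023.

[8] A. Czumaj, P. Peng, and C. Sohler, "Relating two property testing models for bounded degree directed graphs," in *STOC*, 2016.

[9] P. Peng and J. Wu, "Quantum property testing for bounded-degree directed graphs," arXiv:2604.07954, 2026.

[10] D. G. Horvitz and D. J. Thompson, "A generalization of sampling without replacement from a finite universe," *JASA*, vol. 47, 1952.

[11] A. Mhedhbi and S. Salihoglu, "Optimizing subgraph queries by combining binary and worst-case optimal joins," *PVLDB*, vol. 12, 2019.

[12] E. Verbin and W. Yu, "The streaming complexity of cycle counting, sorting by reversals, and other problems," in *SODA*, 2011.

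[13] J. Kallaugher, M. Kapralov, and E. Price, "The sketching complexity of graph and hypergraph counting," in *FOCS*, 2018.

[14] R. Curticapean, H. Dell, and D. Marx, "Homomorphisms are a good basis for counting small subgraphs," in *STOC*, 2017.

[15] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Memoirs of the AMS*, vol. 195, 2008.

## Appendix

### A: Upper Bound

**Proof of Lemma 1.** By induction, the list for a subplan $T'$ consists of exactly those embeddings $\varphi$ of $F_{T'}$ with $W_z(\varphi(v_z))>0$ for every leaf and join $z$ of $T'$. Hence the sum defining $\hat I$ may be extended to all embeddings of $F$. The vectors $W_z$ are independent and their entries have mean $1$, so $\hat I$ is unbiased.

The transition matrix of the walk is symmetric, with nontrivial eigenvalues in $[0,1-\gamma/(2\Delta)]$. Summing the covariances along a stationary walk $X_1,\dots,X_\ell$ gives, for any $w\in\mathbb R^V$,
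$$\operatorname{Var}\sum_{t=1}^\ell w(X_t)\le\frac{4\Delta}{\gamma}\cdot\frac{\ell}{n}\|w\|_2^2.$$
So the covariance matrix of $W_z$ has operator norm at most $\eta_z$, where $\eta_z=4\Delta n/(\gamma\ell)$ for a leaf and $\eta_z=1/q_z-1$ for a join.

For a set $S$ of leaves and joins and $x\in V^S$, let $w_S(x)$ count the embeddings of $F$ with $\varphi(v_z)=x_z$ for all $z\in S$. Then
$$\hat I-\mathbb E\hat I=\sum_{S\ne\emptyset}\ \sum_{x\in V^S}w_S(x)\prod_{z\in S}\big(W_z(x_z)-1\big).$$
The terms for different $S$ are uncorrelated. The variance of the term for $S$ is the quadratic form of a tensor product of covariance matrices, so it is at most $\|w_S\|_2^2\prod_{z\in S}\eta_z$. Since $w_S\le D$ and $\sum_xw_S(x)=\operatorname{inj}(F,G)$,
$$\operatorname{Var}\hat I\le D\operatorname{inj}(F,G)\prod_z(1+\eta_z).$$
Now $1+\eta_z=1/q_z$ for a join, and $1+\eta_z\le(1+4\Delta/\gamma)(B/\ell)/\beta$ for a leaf. The variance bound follows from (3).

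Finally, consider a join $z$ with first input $T_0$ and a layer-$j$ query. There are at most $nD$ embeddings of $F_{T_0}$. A given leaf weight is positive with probability at most $\ell/n$, and $T_0$ has at least one leaf. So each embedding causes a query with probability at most $(\ell/B)y(T_0)q_z\le(\ell/B)\rho_j$. At most $k$ joins use layer $j$. ∎

**Proof of Theorem 1(i).** Run Algorithm 1 with a best plan for each pattern in the supports, using $\ell=\lfloor\kappa B\rfloor$ for a small constant $\kappa$. Abort if a budget would be exceeded. Each run makes $O(\ln n+\ell)$ blue queries, so the blue budget is respected when $\kappa$ is small and $\xi_0$ is large.

After burn-in, each walk is within total variation distance $\sqrt n\cdot n^{-3/2}=1/n$ of uniform. We may therefore assume stationarity at a cost of $O(1/n)$ in probability. By Lemma 1 and Markov's inequality, the abort probability is at most $1/10$ for small $\kappa$.

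Since $\operatorname{inj}(F,G)\le nD$, Chebyshev's inequality shows that, with probability at least $9/10$, the estimates from the unaborted runs satisfy
$$|\hat f-f|+|\hat g-g|\lesssim n(np_*)^{-1/2}.$$
Recall that $|f|\lesssim n$ and $g\gtrsim n$. If $np_*$ exceeds a large constant, then $\hat g\ge g/2$ and $|\hat f/\hat g-f/g|\lesssim(np_*)^{-1/2}$. Otherwise output $0$, which has error $O(1)$. ∎

### B: Lower Bound

We hide a bias in the parity of many small gadgets, so that a gadget is informative only when all its potential edges have been examined. We then bound the number of gadgets that a crawler can examine completely.

**Parity Gadgets.** Let $F^t$ be the pattern $F$ with $t$ pendant blue paths of $k$ edges attached to every node. For a vector of *signs* $\omega\in\{\pm1\}^{E(F)}$, obtain $F^t_\omega$ by deleting the edges $e$ with $\omega_e=-1$. For $0\le\theta\le1$ and a statistic $\psi$, put
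$$\chi(\omega)=\prod_e\omega_e,\qquad \mu_\theta(\omega)=2^{-e(F)}\big(1+\theta\chi(\omega)\big),\qquad \delta_\psi(F,t)=\mathbb E_{\mu_0}\big[\chi(\omega)\psi(F^t_\omega)\big].$$

**Lemma 2.** *If $F\in\operatorname{supp}\psi$, then $\delta_\psi(F,t)\ne0$ for some $t\in\{1,\dots,k\}$.*

*Proof.* An embedding in $F^t$ survives in $F^t_\omega$ exactly when all edges of $F$ that it uses have sign $+1$. The mean of $\chi$ times this indicator is $2^{-e(F)}$ if the embedding uses every edge of $F$, and is $0$ otherwise. Writing $\lambda_{F'}$ for the coefficients of $\psi$, we get
$$2^{e(F)}\delta_\psi(F,t)=\sum_{F'}\lambda_{F'}\,\#\{\text{embeddings of }F'\text{ in }F^t\text{ that use every edge of }F\}.$$
Group these embeddings by the number $i_v$ of pendant paths entered at each node $v$. The right side becomes a fixed linear combination of products $\prod_v\binom t{i_v}$ with $\sum_vi_v\le k-2$. It is therefore a polynomial in $t$ of degree at most $k-2$. At $t=0$ it equals $\lambda_F|\operatorname{Aut}F|\ne0$, so it has at most $k-2$ roots. ∎

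**Hard Networks.** Choose $F\in\operatorname{supp}f\cup\operatorname{supp}g$ with $p(F)=p_*$. By Lemma 2, choose $t\in\{1,\dots,k\}$ so that $\delta_f=\delta_f(F,t)$ and $\delta_g=\delta_g(F,t)$ are not both zero. By admissibility, $\psi=\delta_fg-\delta_gf$ has a nonzero coefficient vector.

If $\operatorname{supp}\psi\neq\emptyset$, use Lemma 2 to choose $F'$ and $t'\in\{1,\dots,k\}$ with $\delta_\psi(F',t')\ne0$. Otherwise $\psi$ is a nonzero multiple of $n$, and we take $(F',t')=(F,t)$.

Let $m=\lfloor n/(4k^3)\rfloor$. The network has the following parts.

- There are $m$ *main gadgets*. These are copies of $F$ with edges deleted according to independent sign vectors drawn from $\mu_\theta$.
- There are $m$ *background gadgets*. These are copies of $F'$ with edges deleted according to one fixed sign vector $\omega'$, chosen below.
- Every gadget node is joined to its own *core node* by $t$ internally disjoint blue paths of $k$ edges. Background gadgets use $t'$ paths.
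- The *core* consists of all nodes other than gadget nodes and inner path nodes. It carries a fixed 4-regular blue graph with Laplacian gap at least $1/2$.

At most $2mk^3\le n/2$ nodes lie outside the core, so there are enough core nodes. The core graph exists for large $n$, because a random 4-regular graph has second adjacency eigenvalue at most $2\sqrt3+o(1)$ with high probability [15].

All degrees are at most $2k+2$. To check the gap, assign each node $v$ to its core node $r(v)$, with $r(v)=v$ in the core. At most $k^2$ nodes are assigned to each core node, all within $k$ path edges of it. For $x\in\mathbb R^V$ with mean $\bar x$ on the core,
$$\sum_v(x_v-\bar x)^2\le2\sum_v(x_v-x_{r(v)})^2+2\sum_v(x_{r(v)}-\bar x)^2\le2k^3\mathcal E_{\rm paths}+4k^2\mathcal E_{\rm core},$$
where $\mathcal E$ sums $(x_u-x_v)^2$ over the indicated edges. So the gap is at least $1/(2k^3)$, and the network lies in $\mathcal G_n$.

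An embedding of a pattern that uses a gadget edge cannot reach the core. Hence $f(G)$ equals a deterministic quantity plus $\sum_{i=1}^mf(F^t_{\omega_i})$, and likewise for $g$. Both have variance $O(n)$, and
$$\mathbb E_\theta f=\mathbb E_0f+\theta m\delta_f,\qquad \mathbb E_\theta g=\mathbb E_0g+\theta m\delta_g.$$

We can choose $\omega'$ so that $|\mathbb E_0\psi|\gtrsim n$. This is immediate if $\psi$ is a multiple of $n$. Otherwise $\psi(F'^{\,t'}_{\omega'})$ is not constant in $\omega'$. Two choices of $\omega'$ then give values of $\mathbb E_0\psi$ that differ by a nonzero constant times $m$, and one of them works.

Put $r_\theta=\mathbb E_\theta f/\mathbb E_\theta g$. By Chebyshev's inequality and $g\asymp n$, there are constants $c_1,c_2>0$ such that, for all $\theta\in[0,1]$,
$$|r_\theta-r_0|=\frac{\theta m|\mathbb E_0\psi|}{\mathbb E_0g\;\mathbb E_\theta g}\ge c_1\theta,\qquad \Pr_\theta\Big[\Big|\frac fg-r_\theta\Big|>\frac{c_2}{\sqrt n}\Big]\le0.01.\tag{4}$$

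**Random Identifiers.** For each piece $K$ of $F$, reserve $m$ *blocks* of identifiers and $m$ *slots* of gadget positions. Each block and each slot is indexed by the nodes of $K$. A uniform bijection $\pi_K$ places the blocks in the slots, and a uniform bijection $\sigma_K$ assigns the blocks to gadget numbers $1,\dots,m$. Main gadget $i$ is built on the blocks with number $i$.

All these bijections are independent of each other and of the signs. They do not affect $f$ or $g$. All other nodes have fixed identifiers, and the crawler starts in the core. Take $\xi_1$ small enough that $kB\le m/2$.

**Recorded History.** Fix a crawler. We run it while recording more than it sees.

A blue query meets at most one new slot. Indeed, a core node has no gadget neighbor, a path node has at most one, and the blue gadget neighbors of a main gadget node lie in its own slot. Restricted answers do not depend on $\pi$. We may therefore generate $\pi_K$ lazily: order the blocks of $K$ at random, and give the next block to each newly met slot.

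Call the first $B$ blocks in each order *open*. At the outset, record the crawler's coins, the orders, and the signs of all blue edges of $F$ inside open blocks. These data determine the answers to all blue queries. Every visited node of a main gadget lies in an open block.

Suppose the crawler queries layer $j\ge1$ at the node $v$ of a main gadget. For *every* layer-$j$ edge $vw$ of $F$, record its sign and the block that holds $w$ in this gadget, even if the edge was deleted. We say that this block is *linked* to the queried block. Repeated queries and restricted queries outside the main gadgets have known answers, and we ignore them.

A *cluster* is a connected component of the link graph on the open and recorded blocks. Each cluster lies in one gadget. Initially there are at most $kB$ clusters. This number never increases, since every restricted query is made inside an existing cluster.

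**Lemma 3.** *Let $\theta=0$. Given the history, any $s+1$ distinct clusters lie in one gadget with probability at most $(2/m)^s$.*

*Proof.* The signs are fair and independent of $\sigma$, and the history determines which recorded signs belong to the same potential edge. So the history is equally likely under every $\sigma$ that is constant on each cluster, and $\sigma$ is conditionally uniform on that set.

Call an assignment of gadget numbers to clusters *valid* if clusters holding blocks of the same piece receive different numbers. Every valid assignment extends to the same number of choices of $\sigma$. Hence, given the numbers of all other clusters, the number of one cluster is uniform on a set of at least $m-kB\ge m/2$ values. The chain rule gives the claim. ∎

Call a cluster *dead* if it contains a block that has at least two nodes and is not open. Call it *live* otherwise. Merging with a dead cluster gives a dead cluster.

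Every live cluster carries a plan, whose opened nodes correspond to its open blocks. An initial cluster carries a leaf. A query that produces a live cluster performs a join of the plans of the merged clusters, with the queried cluster as $T_0$. The requirements of a join hold for the following reasons.

- The node sets are disjoint, because the clusters are disjoint and lie in one gadget.
- The query was permitted by a path of returned edges from a visited node. That path is exposed in the queried cluster, which gives (a).
- Each other merged cluster contains a newly linked block, which gives (b).
- A newly linked block outside all clusters is not open. Since the result is live, that block is a lone node, which gives (c).

**Lemma 4.** *There is a stopping rule, depending only on the history, with the following properties when $\theta=0$. It stops the crawler with probability at most $0.01$. The number $Z$ of main gadgets whose signs are all recorded in the stopped run satisfies $\mathbb E_0Z\lesssim np(F)$.*

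*Proof.* Let $M$ be the number of plans for $F$. Define constants $A_T\ge1$ by $A_T=1$ for leaves and
$$A_T=100M\,A_{T_0}\prod_{i=1}^s\frac{2nA_{T_i}}m$$
for joins. They are bounded because $n/m$ is bounded. Let $\nu_T$ count the clusters that have ever carried the plan $T$. Stop as soon as $\nu_T>A_Tn\,y(T)$ for some $T$. A leaf never triggers the rule, since it has $\nu_T=B$.

Let $T$ be a join of $T_0,\dots,T_s$ with query $(v,j)$. A cluster with plan $T$ arises only when this query is made in a cluster carrying $T_0$, and after the query that cluster no longer carries $T_0$. So the number of such queries in the stopped run is at most
$$\min\{A_{T_0}n\,y(T_0),\,R_j\}\le A_{T_0}\,n\min\{y(T_0),\rho_j\}.$$
Such a query produces $T$ only if clusters carrying $T_1,\dots,T_s$ lie in the queried gadget. The rule has not yet been triggered when the query is made. By Lemma 3 and a union bound, the conditional probability of producing $T$ is at most
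$$\prod_{i=1}^s\frac{2A_{T_i}n\,y(T_i)}m.$$
Multiplying and using (2), we obtain, at the end of the stopped run,
$$\mathbb E_0\nu_T\le\frac{A_Tn\,y(T)}{100M}.$$
Markov's inequality and a union bound over $T$ show that the rule is triggered with probability at most $0.01$.

If all signs of a gadget are recorded, then all its blocks with at least two nodes are open, and all its restricted edges have been recorded. Since $F$ is connected, its blocks form one live cluster with a complete plan. Thus $\mathbb E_0Z\le\sum_{T\text{ complete}}\mathbb E_0\nu_T\lesssim np(F)$. ∎

**Proof of Theorem 1(ii).** Let $P_\theta$ be the law of the stopped history. Condition on the coins, the orders and $\sigma$, whose joint law does not depend on $\theta$. The run then reads signs adaptively, and we may regard it as reading them one at a time.

Under $\mu_\theta$, every proper subset of a gadget's signs is uniform. So each new sign is conditionally fair unless it is the last one of its gadget, in which case its two values have probabilities $(1\pm\theta)/2$. For $\theta\le1/2$, the chain rule and data processing give
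$$\mathrm{KL}(P_0\|P_\theta)\le-\tfrac12\ln(1-\theta^2)\,\mathbb E_0Z\lesssim\theta^2np_*.$$
Set $\theta=c_3\min\{1,(np_*)^{-1/2}\}$. By Pinsker's inequality, $P_0$ and $P_\theta$ are within total variation distance $0.01$ when the constant $c_3$ is small.

The constants $c_1,c_2,c_3$ do not depend on $\xi_1$, and $np_*\le B\le\xi_1n$. So we may decrease $\xi_1$ until $c_2/\sqrt n\le c_1\theta/8$ for all large $n$.

Suppose that the crawler has error at most $c_1\theta/4$ with probability at least $2/3$ on every network. Let $\mathcal A$ be the event that it is not stopped and its output is within $3c_1\theta/8$ of $r_0$. This event is determined by the stopped history. By (4) and Lemma 4,
$$P_0(\mathcal A)\ge\tfrac23-0.02,\qquad P_\theta(\mathcal A)\le\tfrac13+0.01.$$
This contradicts the total variation bound. Hence $\varepsilon(f/g)\ge c_1\theta/4$. ∎

### C: Two-layer Rates

Since $\rho\le\beta$, a join has $q=\rho/\beta$ when its first input $T_0$ is a leaf. Otherwise $y(T_0)\le\rho$, and $q=1$. By (3), a plan with $u$ leaves, in which $a$ joins have a leaf as first input, has yield
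$$y(T)=\beta^u(\rho/\beta)^a.\tag{5}$$

**Proof of Theorem 2.** Given $I$, open all $c-|I|$ pieces outside it. In each component of $F-I$, query all nodes in an order in which every node after the first has an earlier neighbor. Each such later node lies, when queried, in a plan that already contains a query. So at most $a(I)$ joins have a leaf as first input. The plan is complete because $I$ is an independent set of lone nodes. By (5), its yield is at least $\beta^{c-|I|}(\rho/\beta)^{a(I)}$.

Conversely, let $T$ be complete, and put $I=V(F)\setminus U(T)$. All blue edges are exposed, so the nodes of $I$ are lone. Only opened nodes are queried when $h=1$, so $I$ is independent.

Every component $A$ of $F-I$ contains a queried node. Indeed, if $I\ne\emptyset$, a red edge joins $A$ to $I$, and if $I=\emptyset$, then $A=F$ contains a red edge.

Choose a join whose queried node $v$ lies in $A$ and which has no other such join below it. We claim that its first input is the leaf $K$ containing $v$. Otherwise $K$ would be an input of a lower join. The queried node of that join would lie in $K$ or be an opened neighbor of $K$, and hence would lie in $A$, a contradiction.

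Different components give different joins. By (5), $y(T)\le\beta^{c-|I|}(\rho/\beta)^{a(I)}$. ∎

**Proof of Theorem 3.** By Theorem 1, it suffices to show that $p_*=\rho\beta^b$. All patterns in the two supports have $k$ nodes. Summing (1) over $H$ shows that the coefficient of $F$ in $|C|$ is
$$\frac1{|\operatorname{Aut}F|}\sum_{S}(-1)^{e(F)-e(S)},$$
where $S$ ranges over the connected spanning subgraphs of $F$. For a tree, the sum is $1$. For the red clique it is $\pm(k-1)!$, because by the exponential formula the signed count of connected labeled graphs has exponential generating function $\ln(1+x)$. So all $k$-node trees and the red clique lie in $\operatorname{supp}|C|$.

Patterns with no red edge have $p(F)=\beta\ge\rho\beta^b$, so we consider the others.

*Depth one.* A pattern with a blue edge has at most $k-1$ pieces, and we take $I=\emptyset$ in Theorem 2. For an all-red pattern, we let $I$ consist of one node that is not a cut node. In both cases $p(F)\ge\rho\beta^{k-2}$. Equality holds for the red clique, where $|I|\le1$.

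*Depth at least two.* Let $F$ have $s$ lone nodes, and fix a spanning tree. The forest that it induces on the lone nodes is bipartite. Hence there is a set $I$ of at least $s/2$ lone nodes that spans no tree edge. Open every piece outside $I$. The number of opened pieces is at most $(k-s)/2+s/2$, hence at most $\lfloor k/2\rfloor$.

Root the tree at an opened node, and query all nodes, parents before children. A node of $I$ is joined to its opened parent by a red edge that has already been exposed. Its query therefore satisfies (a), since $h\ge2$. Every node after the root lies in its parent's plan when queried, so only the first join has a leaf as first input. The plan is complete, and (5) gives $p(F)\ge\rho\beta^{\lfloor k/2\rfloor-1}$.

For equality, take the $k$-node path whose edges alternate in color, starting with blue. It has $\lfloor k/2\rfloor$ disjoint blue edges and at least one red edge. At any depth, a complete plan has at least $\lfloor k/2\rfloor$ leaves and at least one join, and a lowest join has a leaf as first input. By (5), its yield is at most $\rho\beta^{\lfloor k/2\rfloor-1}$. ∎

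**Proof of Corollary 1.** Isomorphic terms in (1) have the same sign, so the support consists of all patterns $F\supseteq H$ on the nodes of $H$. Each satisfies $p(F)\ge\rho\beta^{c-1}$, and those with fewer than $c$ pieces satisfy $p(F)\ge\rho\beta^{c-2}$. Let $H^+$ be $H$ with all possible red edges added. We apply Theorem 2.

In case 1, $p(H^+)=\rho\beta^{c-1}$.

In case 2, let $v$ be a lone node that is not a cut node. For any $F$ with $c$ pieces, $I=\{v\}$ gives $p(F)\ge\rho\beta^{c-2}$. Equality holds for $H^+$.

In case 3, the stated value equals $p(H)$ and is at most $\rho\beta^{c-2}$. If $F$ has $c$ pieces, deleting the lone node leaves at most $a$ components. Hence $p(F)\ge p(H)$ for every $F$ in the support.

Finally, suppose that $H$ has a lone node $v$ and that every lone node is a cut node. Each component of $H-v$ contains a leaf of a spanning tree of $H$. That leaf is not a cut node, so the component contains a blue edge. Thus at least four nodes are not lone, and for $k\le5$ case 3 applies. ∎
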